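# Planning with Few Actions beyond Linear Realizability: Local Linearity and the One-Kink Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator queries are needed to plan in a Markov decision process (MDP) of horizon $H$ when an optimal value function belongs to a known function class. For linear classes and noisy rewards, three settings are known to be tractable: (i) $v^\star$ is realizable and the number of actions is fixed; (ii) $q^\star$ is realizable, the number of actions is fixed and transitions are deterministic; (iii) both functions are realizable at all states. We ask how far these results extend beyond linear classes.

Small eluder dimension is not enough. For a single leaky ReLU neuron in dimension $d$, all three settings require $2^{\Omega(\min(d,\sqrt H))}$ queries, even with two actions and deterministic transitions. In contrast, we give a planner with polynomial query cost in all three settings for every *locally linear* class of small eluder dimension and metric entropy. This includes logistic value functions.

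It follows that a generalized linear model with a convex or odd, piecewise smooth link is tractable exactly when the link is differentiable. The same planner shows that, in setting (i), a kernel is tractable exactly when its Kolmogorov widths decay polynomially. Finally, without resets, even a smooth link can require exponentially many episodes.

## 1 Introduction

This paper is about **online planning** in an MDP with horizon $H$ and $A$ actions. A planner is called at the current state, samples some transitions from a simulator, and returns an action. It is then called again at the next state. It is **$\delta$-sound** for a class of MDPs if, in each of them, the resulting policy is within $\delta$ of optimal. Its **query cost** is the worst-case expected number of samples in one call.

Under **global access**, the planner knows all states and their features and may sample anywhere. Under **local access**, it sees features and samples only at states it has met. We write $\mathcal C^\star_{\rm GA}(\mathcal M,\delta)\le \mathcal C^\star_{\rm LA}(\mathcal M,\delta)$ for the least query cost of a $\delta$-sound planner for $\mathcal M$ in these two models.

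This is the framework of Weisz, Szepesvári and György (2022), who treat linear value functions. We allow an arbitrary feature space $\mathcal X$ and a known class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Given $\mathcal F$, $H$ and $A$, we consider three classes of featurized MDPs:

- $\mathcal M^{v^\star}$: states have features $\varphi(s)\in\mathcal X$, and at each stage $h$ we have $v^\star=f_h\circ\varphi$ for some $f_h\in\mathcal F$.
- $\mathcal M^{q^\star}$: state-action pairs have features, and the same holds for $q^\star$.
- $\mathcal M^{v^\star/q^\star}$: both kinds of features are given, and both conditions hold at all states.

The class of MDPs with deterministic transitions is $\mathcal M^{\rm Pdet}$.

The standard nonlinear example is the **generalized linear class** on the unit ball of $\mathbb R^d$,
$$\mathcal F_{\sigma,d}=\{x\mapsto\sigma(\langle x,\theta\rangle):\|\theta\|\le1\}.$$
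Here the **link** $\sigma:[-1,1]\to[-1,1]$ is continuous and piecewise smooth with positive slope. That is, $[-1,1]$ splits into finitely many closed intervals, and on each one $\sigma$ agrees with a $C^\infty$ function on $\mathbb R$ whose derivative is positive on that interval. A **kink** is an interior point where the one-sided derivatives differ. It is **convex** if the right derivative is the larger one. The logistic function has no kink, while the leaky ReLU $\max(y,y/2)$ has a convex kink.

**Theorem 1.1 (Lower bound with global access, two actions).** *Let $\sigma$ have a convex kink, let $\mathcal F=\mathcal F_{\sigma,d}$ and $A=2$, and let $\mathcal M$ be any of the three classes above.*

*(a) If $\sigma$ is affine on each side of the kink in some neighbourhood of it, then there is $\delta>0$ such that, for all large $d$ and $H$,*
$$\mathcal C^\star_{\rm GA}(\mathcal M\cap\mathcal M^{\rm Pdet},\delta)=2^{\Omega(d\wedge\sqrt H)}.$$

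*(b) In general, for every integer $t\ge1$ and all small enough $\delta$, there are $d,H\le\operatorname{polylog}(1/\delta)$ with*
$$\mathcal C^\star_{\rm GA}(\mathcal M\cap\mathcal M^{\rm Pdet},\delta)\ge\delta^{-t}.$$

*The constants depend only on $\sigma$ and $t$.*

The upper bound applies to classes that look linear at small scales. Let $\dim_E(\mathcal F,\varepsilon)$ be the eluder dimension and $\mathcal N(\varepsilon)$ the sup-norm covering number of $\mathcal F$.

**Definition 1.2.** For an integer $D\ge1$ and $\beta\ge1$, the class $\mathcal F$ is **$(D,\beta)$-regular** if:

1. $\dim_E(\mathcal F,\varepsilon)$ and $\log\mathcal N(\varepsilon)$ are at most $D\log(e/\varepsilon)$ for all $\varepsilon\in(0,1]$.
2. (**Local linearity.**) Whenever finitely many $f_j\in\mathcal F$ differ pairwise by at most $\tau$ on finitely many points $x_i$, the matrix $(f_j(x_i))$ is entrywise within $\beta\tau^2$ of a matrix of rank at most $D$.

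**Theorem 1.3 (Upper bound for regular classes).** *Let $\mathcal F$ be $(D,\beta)$-regular and $\delta\in(0,1]$.*

*(a) For $\mathcal M\in\{\mathcal M^{v^\star},\ \mathcal M^{q^\star}\cap\mathcal M^{\rm Pdet}\}$,*
$$\mathcal C^\star_{\rm LA}(\mathcal M,\delta)\le(2ADH)^{O(A)}\,(\beta/\delta)^{O(1)}.$$

*(b) $\mathcal C^\star_{\rm GA}(\mathcal M^{v^\star/q^\star},\delta)\le(2ADH\beta/\delta)^{O(1)}$.*

Links without kinks give regular classes, so the two theorems yield a dichotomy. The **reflection** of $\sigma$ is $y\mapsto-\sigma(-y)$, the link obtained when $\sigma$ models costs instead of rewards.

**Corollary 1.4 (Links).** *Fix $A\ge2$ and one of the three settings of Theorem 1.3. The query complexity is polynomial in $d$, $H$ and $1/\delta$ for both $\sigma$ and its reflection if and only if $\sigma$ has no kink. If $\sigma$ is convex or odd, this equivalence holds for $\sigma$ alone.*

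Our planner also settles the question for kernels. Let $\Phi$ be a subset of the unit ball of a Hilbert space, and let $\mathcal F_\Phi$ consist of the maps $x\mapsto\langle x,\theta\rangle$ on $\Phi$ with $\|\theta\|\le1$. Let $D_\Phi(\eta)$ be the least dimension of a subspace that is within distance $\eta$ of every point of $\Phi$.

**Theorem 1.5 (Kernels).** *Let $\mathcal F=\mathcal F_\Phi$, $A\ge2$ and $\delta\in(0,1]$. If $D_\Phi(\eta)\le(B/\eta)^b$ for all $\eta\in(0,1]$, where $B,b\ge1$, then*
$$\mathcal C^\star_{\rm LA}(\mathcal M^{v^\star},\delta)\le(2ABH/\delta)^{O(b^2A^2)}.$$
*Conversely, $\mathcal C^\star_{\rm GA}(\mathcal M^{v^\star},\delta)\ge\frac1{64}\min\{D_\Phi(16\delta),2^{H-1}\}$ whenever this minimum is at least $2$. Hence, for fixed $A$, the query complexity is polynomial in $H$ and $1/\delta$ if and only if $D_\Phi(\eta)$ is polynomially bounded in $1/\eta$.*

Finally, the simulator in Theorem 1.3 cannot be replaced by ordinary episodes.

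**Theorem 1.6 (Resets are necessary).** *There are a $C^\infty$ link $\sigma$ and $\delta>0$ with the following property. For $\mathcal F_{\sigma,d}$ and $A=2$, a learner that only runs episodes from the initial state needs $2^{\Omega(d\wedge\sqrt H)}$ episodes to reach expected suboptimality $\delta$ on $\mathcal M^{v^\star/q^\star}$. This holds even if it knows all features and transition probabilities.*

Section 2 relates these results to earlier work, and Section 3 gives the remaining definitions. Section 4 proves Theorems 1.1 and 1.6. Section 5 proves Theorem 1.3 and Corollary 1.4, and Section 6 proves Theorem 1.5.

## 2 Discussion and related works

Without function approximation, planning in large MDPs takes a number of queries exponential in the horizon (Kearns et al., 2002). Realizability by a state aggregation removes this cost (Dong et al., 2019). Linear realizability does not remove it when the number of actions is exponential (Weisz et al., 2021a), or even polynomial (Weisz et al., 2022).

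There are nevertheless positive results for linear classes. The planner TensorPlan of Weisz et al. (2021b) handles linear $v^\star$ with $\operatorname{poly}((dH/\delta)^A)$ queries. Weisz et al. (2022) carry this over to linear $q^\star$ with deterministic transitions. Du et al. (2021) treat the case where both functions are linear, and need no simulator.

Guarantees for nonlinear classes with noisy rewards usually assume more than realizability. Examples are closure under Bellman backups (Wang et al., 2021a), low Bellman eluder dimension of the MDP (Jin et al., 2021), an action gap (Du et al., 2020b), and coverability (Mhammedi et al., 2024). Recent computationally efficient methods for deterministic transitions also use stronger assumptions (Ke et al., 2026; Mhammedi et al., 2026). When both transitions and rewards are deterministic, however, bounded eluder dimension suffices (Wen and Van Roy, 2013).

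> *This raises the question of whether planning with few actions is tractable because linear classes are statistically simple, or because they are exactly linear.*

Our results show that neither explanation is right. A leaky ReLU neuron has the same eluder dimension as a linear function, up to constants, yet it is exponentially hard. A logistic neuron is nonlinear, yet it is tractable. Table 1 summarizes the picture.

| Setting | Linear | Link without kinks | Link with a convex kink |
|---|---|---|---|
| $v^\star$, $A=O(1)$ | ✓ Weisz et al. (2021b) | ✓ Theorem 1.3 | ✗ Theorem 1.1 |
| $q^\star$, deterministic transitions, $A=O(1)$ | ✓ Weisz et al. (2022) | ✓ Theorem 1.3 | ✗ Theorem 1.1 |
| $v^\star$ and $q^\star$, global access | ✓ Du et al. (2021) | ✓ Theorem 1.3 | ✗ Theorem 1.1 |
| $v^\star$ and $q^\star$, no resets | ✓ Du et al. (2021) | ✗ for some links, Theorem 1.6 | ✗ Theorem 1.1 |

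*Table 1: Whether polynomially many samples suffice when rewards are noisy.*

Theorem 1.1 differs from the known hardness of ordinary ReLU models (Dong et al., 2021). There a flat region hides the parameter already in a bandit problem. Our links have slope bounded away from zero, so their bandit problems are easy.

Theorem 1.3 does not follow from running TensorPlan on a polynomial approximation of the link. For the logistic function, accuracy $\eta$ needs degree of order $\log(1/\eta)$, and hence superpolynomially many monomials. Even for linear classes, our bound improves on TensorPlan's in that the exponent of $1/\delta$ does not grow with $A$.

Neither condition in Definition 1.2 can be dropped. Theorem 1.1 shows this for local linearity. For the first condition, the indicators of $N$ points are locally linear with $D=\beta=1$, but the binary tree of Section 6 forces $\Omega(N)$ queries.

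Several ingredients of our proofs come from earlier work. The lower bounds use geometrically shrinking values (Weisz et al., 2021a), rounds of guesses on a hypercube (Weisz et al., 2022), random termination (Wang et al., 2021b), and the binary tree instance (Du et al., 2020a). The upper bound uses the sampled tree of Kearns et al. (2002), halving (Littlestone, 1988), and configurations similar to the star sets of Hanneke and Yang (2015). Multiplying the temporal-difference errors of all actions is the key idea of TensorPlan. Smoothness has been used to make propagated errors second order for entropy-regularized Bellman operators (Grill et al., 2019; Foster et al., 2025), whereas our operator keeps its hard maximum. The new steps are the contraction obtained by crossing a kink, and a search that forces hypotheses to agree before they are linearized.

The results have some limitations. They concern queries only; polynomial running time is impossible already for linear classes unless $\mathsf{NP}=\mathsf{RP}$ (Kane et al., 2022). We allow rewards of both signs, and moving the rewards in Theorem 1.1 to $[0,1]$ rescales the values and adds a known stage-dependent constant. We do not treat $q^\star$-realizability alone under stochastic transitions.

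> *We leave open the complexity for links whose kinks are all concave, when the reflected link is not included.*

## 3 Notation and problem setup

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Vector norms are Euclidean. The covering number $\mathcal N(\varepsilon)$ is the least size of a subset of $\mathcal F$ that is within $\varepsilon$ of every member of $\mathcal F$ in sup norm.

Following Russo and Van Roy (2013), $\dim_E(\mathcal F,\varepsilon)$ is the largest $n$ for which there are $\varepsilon'\ge\varepsilon$, points $x_1,\dots,x_n$ and functions $f_i,f_i'\in\mathcal F$ with
$$\sum_{l<i}(f_i-f_i')(x_l)^2\le\varepsilon'^2\quad\text{and}\quad|(f_i-f_i')(x_i)|>\varepsilon'\qquad(i\in[n]).$$

### 3.2 Episodic Markov decision processes

The state space is a finite disjoint union $\mathcal S_0\cup\dots\cup\mathcal S_{H-1}\cup\{\bot\}$. A query at $(s,a)$ with $s\in\mathcal S_h$ returns a random reward $R\in[-2,2]$ and a state $S'\in\mathcal S_{h+1}\cup\{\bot\}$, together with its features. Here $\mathcal S_H=\emptyset$. The state $\bot$ is absorbing and gives no reward, and all value functions are zero there.

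The optimal values satisfy $q^\star(s,a)=\mathbb E[R+v^\star(S')]$ and $v^\star(s)=\max_aq^\star(s,a)$. For any policy $\pi$ and $s_0\in\mathcal S_0$, telescoping gives
$$v^\star(s_0)-v^\pi(s_0)=\mathbb E_\pi\sum_{h<H}\big(v^\star(S_h)-q^\star(S_h,A_h)\big).\tag{1}$$
Soundness requires this quantity to be at most $\delta$ for every $s_0\in\mathcal S_0$.

### 3.3 Smooth links give regular classes

**Lemma 3.1.** *If $\sigma$ has no kink, then $\mathcal F_{\sigma,d}$ is $(Cd,C)$-regular for an integer $C$ depending only on $\sigma$.*

*Proof.* There is $\kappa\ge1$ such that $1/\kappa\le\sigma'\le\kappa$ and $\sigma'$ is $\kappa$-Lipschitz. Covering the parameter ball gives $\log\mathcal N(\varepsilon)\le d\log(3\kappa/\varepsilon)$. Russo and Van Roy (2013) show that a generalized linear class with these norm and derivative bounds has eluder dimension $O_\kappa(d\log(e/\varepsilon))$.

Suppose that the functions with parameters $\theta_j$ differ pairwise by at most $\tau$ on the points $x_i$. Then $|\langle x_i,\theta_j-\theta_1\rangle|\le\kappa\tau$. So $\sigma(\langle x_i,\theta_j\rangle)$ is within $\kappa^3\tau^2$ of
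$$\sigma(\langle x_i,\theta_1\rangle)+\sigma'(\langle x_i,\theta_1\rangle)\,\langle x_i,\theta_j-\theta_1\rangle,$$
and this matrix has rank at most $d+1$. ∎

## 4 Lower bounds (the proofs of Theorems 1.1 and 1.6)

### 4.1 Overview

The hidden parameter is a sign vector $w$, and the value of a state is the link applied to a pre-activation that depends on $w$. An episode consists of rounds. At the start of a round, the pre-activation lies slightly above the kink for nearly all $w$.

The agent then guesses the signs of $w$ one at a time, and each wrong guess lowers the pre-activation. One of the two guesses is always right, so the Bellman equation holds with zero reward. A fixed sequence of guesses is about half wrong for nearly all $w$. The round therefore ends below the kink, where the slope is smaller and the value depends less on $w$.

A known negative reward now lets the next round start above the kink again. There, a smaller variation in the pre-activation expresses the same dependence on $w$. Each round thus shrinks this dependence by a constant factor, until it is hidden by reward noise. The argument fails for the rare $w$ that correlate with the guesses, and for these we restore the Bellman equation by changing the reward.

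### 4.2 A testing lemma

**Lemma 4.1.** *Let $\bar M$ and $(M_w)$ be two-action MDPs with the same states, features and deterministic transitions, and let $w$ be random. Suppose that:*

- *the optimal action of $M_w$ at the initial state $s_0$ is uniformly distributed, and the other action has $q^\star$-value smaller by at least $\Gamma>0$;*
- *at every state-action pair, the reward distributions of $M_w$ and $\bar M$ have total variation distance at most $\zeta$ on average over $w$.*

*Then every planner with global access that is $(\Gamma/8)$-sound for all $M_w$ has query cost at least $1/(32\zeta)$.*

*Proof.* Let $\bar N$ be the query cost, and stop the call at $s_0$ if it asks for more than $8\bar N$ queries. On $M_w$, the unstopped call returns the wrong action with probability at most $1/8$, by (1). By Markov's inequality, the stopped call returns the optimal action with probability at least $3/4$.

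The stopped run on $\bar M$ is independent of $w$, so it returns the optimal action of $M_w$ with probability at most $1/2$. Couple the two runs query by query. The probability that they ever differ is at most the expected sum of the total variation distances along the run on $\bar M$. By independence, this is at most $8\bar N\zeta$. Hence $8\bar N\zeta\ge1/4$. ∎

### 4.3 Crossing the kink

Let $y_0$ be the convex kink and put $g(y)=\sigma(y_0+y)$. Let $g_-$ and $g_+$ be the smooth functions that agree with $g$ just left and right of $0$. Fix constants $\varrho$, $c$ and $\nu$ with
$$\frac{g_-'(0)}{g_+'(0)}<\varrho<1,\qquad 0<c\le\frac18,\qquad \nu=\varrho(1+8c)<1.$$
Fix also a degree $t\ge1$. In this section, $C$ denotes constants that depend only on $\sigma$ and $t$.

There will be $K$ rounds, with scales $\lambda_i=\lambda\nu^{i-1}$ for a small $\lambda>0$. For $i<K$ and $|z|\le\lambda$, define
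$$b_i=g(\lambda_{i+1})-g(-\lambda_i),\qquad \psi_i(z)=g_+^{-1}\big(g_-(z-\lambda_i)+b_i\big)-\lambda_{i+1},$$
where $g_+^{-1}$ is the local inverse near $g(0)$. If $\lambda$ is small enough, then $\psi_i(0)=0$ and $0<\psi_i'\le\varrho$. Each higher derivative of $\psi_i$ is bounded independently of $i$ and $\lambda$.

For $m=(m_0,\dots,m_K)\in[-c,c]^{K+1}$, define recursively
$$P_1=\frac{\lambda m_0}{4c},\qquad z_i=P_i+2\lambda_im_i,\qquad P_{i+1}=\psi_i(z_i).$$
Thus $P_i$ depends only on $m_0,\dots,m_{i-1}$. Let $\tilde P_i$ be its Taylor polynomial of total degree $t$ at $m=0$.

**Lemma 4.2.** *On $[-c,c]^{K+1}$ we have $|P_i|\le\lambda_i/4$, $|z_i|\le\lambda_i/2$, and*
$$g(z_i-\lambda_i)-g(\lambda_{i+1}+P_{i+1})=-b_i\qquad(i<K).\tag{2}$$
*Moreover, $|\tilde P_i-P_i|\le C\lambda^{t+1}$ on $[-c,c]^{K+1}$, and $|\tilde P_i|\le C\lambda$ on $[-1,1]^{K+1}$. If $g_-$ and $g_+$ are affine, then $P_i$ is linear and $\tilde P_i=P_i$.*

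*Proof.* We have $|P_1|\le\lambda/4$. If $|P_i|\le\lambda_i/4$, then $|z_i|\le(1+8c)\lambda_i/4\le\lambda_i/2$, and $|P_{i+1}|\le\varrho|z_i|\le\lambda_{i+1}/4$. The first argument of $g$ in (2) is therefore negative and the second is positive. So (2) is the definition of $\psi_i$.

Fix $m\in[-c,c]^{K+1}$, and regard $P_i(\tau m)$ and $z_i(\tau m)$ as functions of $\tau\in[0,1]$. We claim that $|P_i^{(n)}|\le C_n\lambda^n$ for all $i$, with $C_n$ independent of $K$ and $\lambda$.

For $n=1$, the chain rule gives $|P_{i+1}'|\le\varrho(|P_i'|+2c\lambda_i)$. Hence $|P_i'|\le\lambda_i/4$ and $|z_i'|\le\lambda_i/2$, as before.

For $n\ge2$, we have $z_i^{(n)}=P_i^{(n)}$. The chain rule writes $P_{i+1}^{(n)}$ as $\psi_i'(z_i)P_i^{(n)}$ plus a bounded number of other terms. Each of these is a derivative of $\psi_i$ times a product of lower derivatives of $z_i$ whose orders sum to $n$. By induction on $n$,
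$$|P_{i+1}^{(n)}|\le\varrho|P_i^{(n)}|+C_n'\lambda^n.$$
Since $P_1^{(n)}=0$, the claim holds with $C_n=C_n'/(1-\varrho)$.

Taylor's theorem now bounds $|\tilde P_i-P_i|$. The homogeneous part of $\tilde P_i$ of degree $n\ge1$ is bounded by $C_n\lambda^n$ on $[-c,c]^{K+1}$, and hence by $C_n(\lambda/c)^n$ on $[-1,1]^{K+1}$. The constant term is zero. Finally, affine branches make every $\psi_i$ linear. ∎

### 4.4 The MDP construction

The hidden parameter is $w=(w_0,w_1,\dots,w_p)\in\{\pm1\}^{p+1}$. The actions are $\pm1$, and a state is the sequence of actions taken so far. The first action is $a_0$. Round $i\in[K]$ then consists of $p$ **guessing steps**, with actions $a^i_1,\dots,a^i_p$, followed by one **closing step** whose action is ignored. The last closing step leads to $\bot$. An episode thus has $1+K(p+1)$ steps.

Set
$$m_0=c\,a_0w_0,\qquad m_i=\frac1p\sum_{l=1}^pa^i_lw_l.$$
Define the pre-activation of the initial state by $y_w(s_0)=5\lambda/4$. For a state $s$ reached after $j\in\{0,\dots,p\}$ guesses of round $i$, define
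$$y_w(s)=\lambda_i+\tilde P_i(m)-\frac{2\lambda_i}{p}\sum_{l=1}^j(1-a^i_lw_l).\tag{3}$$
By Lemma 4.2, $|y_w(s)|\le C\lambda$, so $g(y_w(s))$ is defined when $\lambda$ is small.

In $M_w$, only closing steps give rewards. The reward of a closing step from $s$ to $s'$ takes values in $\{-2,2\}$ and has mean $g(y_w(s))-g(y_w(s'))$. The second term is omitted when $s'=\bot$.

**Lemma 4.3.** *In $M_w$, we have $v^\star(s)=g(y_w(s))$ for all $s\neq\bot$. At closing steps, $q^\star(s,a)=v^\star(s)$. At all other steps, $q^\star(s,a)=v^\star(s')$, where $s'$ is the successor.*

*Proof.* Use backward induction. At closing steps the claim holds by the choice of reward. At any other state, one action leaves $y_w$ unchanged and the other lowers it. In particular, the successors of $s_0$ have pre-activations $\lambda+\lambda a_0w_0/4$. The claim follows because $g$ is increasing. ∎

### 4.5 Defining the features and showing realizability

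We write $y_w(s)=\bar y(s)+\langle\xi(s),\chi(w)\rangle$, where $\chi(w)$ is a unit vector and $\bar y$ and $\xi$ do not depend on $w$. Here $\bar y(s)$ is the average of $y_w(s)$ over $w$, so $|\bar y(s)|\le C\lambda$. There are two cases.

- In general, (3) is a polynomial of degree at most $t$ in $w$. Let $\chi(w)$ list the $d_0\le(p+2)^t$ nonconstant multilinear monomials of degree at most $t$, each divided by $\sqrt{d_0}$. Parseval's identity gives $\|\xi(s)\|\le C\lambda\sqrt{d_0}$.
- If both branches are affine, take $t=1$ and $\chi(w)=(w_0,w_1/\sqrt p,\dots,w_p/\sqrt p)/\sqrt2$. The linear form $P_i$ is bounded by $\lambda/4$ on $[-c,c]^{K+1}$, so the absolute values of its coefficients sum to at most $\lambda/(4c)$. Each $m_l$, and each partial sum $p^{-1}\sum_{l\le j}a^i_lw_l$, is an inner product of $\chi(w)$ with a vector of norm at most $\sqrt2$. Hence $\|\xi(s)\|\le C\lambda$.

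Fix $\omega\in(|y_0|,1)$ and put
$$\theta_w=\Big(\omega,\ \sqrt{1-\omega^2}\,\chi(w)\Big),\qquad \varphi(s)=\Big(\frac{y_0+\bar y(s)}{\omega},\ \frac{\xi(s)}{\sqrt{1-\omega^2}}\Big).$$
Then $\|\theta_w\|=1$ and $v^\star(s)=\sigma(\langle\varphi(s),\theta_w\rangle)$. We have $\|\varphi(s)\|\le1$ once $\lambda\sqrt{d_0}$ is below a constant, or once $\lambda$ is below a constant in the affine case.

By Lemma 4.3, $q^\star$ is realized by the same $\theta_w$, with the feature $\varphi(s)$ at closing steps and $\varphi(s')$ elsewhere. So $M_w$ belongs to all three classes.

### 4.6 Completing the proofs

*Proof of Theorem 1.1.* Let $\bar M$ be defined like $M_w$, except that the closing step of round $i$ has mean reward $-b_i$ for $i<K$ and $g(-\lambda_K)$ for $i=K$. Draw $w$ uniformly.

Fix a closing state $s$ of round $i$. By Hoeffding's inequality, $|m_l|\le c$ for all $l\le i$, except with probability at most $2Ke^{-c^2p/2}$. On this event, (3) gives
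$$y_w(s)=z_i-\lambda_i+(\tilde P_i-P_i).$$
If $i<K$, the successor has $y_w(s')=\lambda_{i+1}+\tilde P_{i+1}$.

Since $g$ is Lipschitz, Lemma 4.2 shows that the mean rewards of $M_w$ and $\bar M$ differ on this event by at most $C\lambda^{t+1}$ if $i<K$. They differ by at most $C(\lambda_K+\lambda^{t+1})$ if $i=K$. Lemma 4.1 therefore applies with
$$\zeta=2Ke^{-c^2p/2}+C\nu^K+C\lambda^{t+1},\qquad \Gamma=g(5\lambda/4)-g(3\lambda/4)\ge\lambda/C.$$
In the affine case, the term $C\lambda^{t+1}$ is absent.

For (a), let $\lambda$ be a small constant, let $\delta=\Gamma/8$, and take
$$K=p=(d-2)\wedge(\lfloor\sqrt H\rfloor-1).$$
Pad the features with zeros. Then $\zeta=2^{-\Omega(p)}$.

For (b), take $\lambda$ proportional to $\delta$ so that $\Gamma\ge8\delta$. Take $K=p=\lceil C'\log(1/\delta)\rceil$, with $C'$ large enough that $\zeta=O(\delta^{t+1})$. The dimension and horizon are polylogarithmic in $1/\delta$, so $\lambda\sqrt{d_0}\to0$ as required. For small $\delta$, we get $1/(32\zeta)\ge\delta^{-t}$. ∎

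*Proof of Theorem 1.6.* Let $\lambda$ be a small absolute constant. Let $\sigma$ be the convolution of $\max(y,y/2)$ with a smooth symmetric probability density supported in $[-\lambda/2,\lambda/2]$. Then $1/2\le\sigma'\le1$, and $\sigma$ equals the leaky ReLU outside that interval.

Use the affine construction with $y_0=0$ and $c=1/16$, but set $\lambda_i=\lambda$ for all $i$ and $P_{i+1}=2z_i/3$. On $[-c,c]^{K+1}$, induction gives $|P_i|\le\lambda/4$ and $|z_i|\le3\lambda/8$.

A closing step before the last now moves to $s'$ with probability $3/4$, and to $\bot$ otherwise. Its reward is drawn independently, with mean $\sigma(y_w(s))-\frac34\sigma(y_w(s'))$. Lemma 4.3 and Section 4.5 remain valid. When $|m_l|\le c$ for all $l\le i$, this mean equals
$$\tfrac12(z_i-\lambda)-\tfrac34\big(\lambda+\tfrac23z_i\big)=-\tfrac54\lambda.$$

Let $\bar M$ use this mean at those steps, and mean zero at the last step. The last step is reached with probability $(3/4)^{K-1}$. So along an episode run on $\bar M$, the expected sum of total variation distances is at most
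$$2K^2e^{-c^2p/2}+(3/4)^{K-1}.$$
Repeat the proof of Lemma 4.1 with episodes in place of queries, using the first action of the output policy as the answer. Choosing $K=p$ as in part (a) gives the result. ∎

## 5 Planning with locally linear classes (the proof of Theorem 1.3)

### 5.1 Overview

We keep a finite set of hypotheses about $v^\star$ and discard those that violate the Bellman equation at a visited state. The difficulty is to find a state that discards many hypotheses at once.

Suppose that every visited state discards only a few. For a linear class, a rank argument then shows that only a few hypotheses overestimate their Bellman backup anywhere. For a regular class, this argument is available only among hypotheses that nearly agree.

We obtain agreement by backward induction. If most hypotheses nearly agree at stage $h+1$, the rank argument shows that few of them overestimate by more than $\varepsilon$ at stage $h$. They then nearly agree at stage $h$. Disagreement grows by $O(\varepsilon)$ per stage, while the linearization error is of order $\varepsilon^2$ up to polynomial factors. So the induction closes for polynomially small $\varepsilon$. Starting from hypotheses that disagree at the root must therefore reveal a state that discards many.

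### 5.2 The planner

We first treat $\mathcal M^{v^\star}$. The planner has positive parameters $\varepsilon,\gamma,\alpha$ satisfying
$$\varepsilon\le\frac{\delta}{34AH^2},\qquad \gamma\le\frac\varepsilon2,\qquad \alpha\le\frac{\varepsilon^2}4.\tag{4}$$
It also uses integers $m$, $n$ and $T$, with $n$ even, which are chosen in Lemma 5.2. Put $\lambda=3H\varepsilon$, and let $\mathcal G\subseteq\mathcal F$ be a smallest $(\gamma/4)$-cover of $\mathcal F$.

The main subroutine estimates $v^\star(s)$. We describe it for $s\in\mathcal S_0$; at later stages the first levels are omitted.

Consider a random tree with root $s$. Each node at a stage $h<H$ has $m$ children for each action, drawn by independent simulator calls. Nodes labelled $\bot$ have children labelled $\bot$ and zero rewards. For the analysis, the whole tree is drawn in advance. To **expand** a node is to reveal its children and rewards, which takes at most $Am$ queries and only local access.

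For a node $u$, let $\hat r_a(u)$ be the average sampled reward of action $a$. Let $\hat P_af(u)$ be the average of a function $f$ over the corresponding children.

A **hypothesis** is a tuple $f\in\mathcal G^H$. Its value $f(u)$ at a node of stage $h$ is $f_h$ applied to the node's feature, or zero at $\bot$. Define
$$\Delta^f_a(u)=\hat r_a(u)+\hat P_af(u)-f(u),\qquad e^f(u)=\max_a\Delta^f_a(u).$$
The node $u$ **refutes** $f$ if $|e^f(u)|>\gamma$.

**Procedure Sweep$(f^1,\dots,f^n)$.** For $j\in[n]$, let
$$\Psi_j(u)=\Big(\frac1n\sum_{l=1}^n\big(f^j(u)-f^l(u)\big)_+^2\Big)^{1/2}.$$
Let $U_0$ contain only the root. For $h=0,\dots,H-1$:

1. For each $j\in[n]$, choose $u_{h,j}\in U_h$ maximizing $\Psi_j$, and expand it.
2. Let $U_{h+1}$ consist of all children of these nodes.

**Procedure Value$(s)$.** Start with $V=\mathcal G^H$. Divide the hypotheses into **buckets** according to the index $\lfloor f(\text{root})/\lambda\rfloor$. Repeat:

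1. If $V$ is empty or more than $T$ sweeps have been made, return $0$.
2. If the indices of the highest and lowest nonempty buckets of $V$ differ by at most $2$, return $f(\text{root})$ for any $f\in V$.
3. Otherwise, draw $n/2$ hypotheses independently and uniformly from each of these two buckets, and run Sweep on them.
4. Remove from $V$ every hypothesis refuted by an expanded node.

When called at a state, the planner draws $\lceil\varepsilon^{-2}\rceil$ samples $(R,S')$ for each action. It returns the action with the largest average of $R+\mathrm{Value}(S')$, where $\mathrm{Value}(\bot)=0$.

### 5.3 Soundness when few hypotheses fail

Call a sweep **quiet** if each node it expands refutes $f^j$ for at most $\alpha n$ indices $j$. Say that $j$ **fails at stage $h$** if $e^{f^j}(u_{h,j})<-\varepsilon$. Let $G_h$ be the set of indices that fail at no stage $h'\ge h$, so that $G_H=[n]$.

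**Lemma 5.1.** *In a quiet sweep, $\Psi_j(u)\le\lambda$ for all $h$, all $j\in G_h$ and all $u\in U_h$.*

*Proof.* Suppose that $j$ does not fail at stage $h$, and write $u=u_{h,j}$. For some action $a$,
$$f^j(u)\le\hat r_a(u)+\hat P_af^j(u)+\varepsilon.$$
Every $f^l$ that $u$ does not refute satisfies, for the same action,
$$f^l(u)\ge\hat r_a(u)+\hat P_af^l(u)-\gamma.$$
Hence, for all $l$,
$$(f^j-f^l)_+(u)\le\hat P_a\big[(f^j-f^l)_+\big](u)+\varepsilon+\gamma+2\cdot\mathbb I\{u\text{ refutes }f^l\}.$$
Take root mean squares over $l$. Minkowski's inequality and the choice of $u$ give
$$\max_{U_h}\Psi_j\le\max_{U_{h+1}}\Psi_j+\varepsilon+\gamma+2\sqrt\alpha\le\max_{U_{h+1}}\Psi_j+3\varepsilon.$$
The lemma follows because $\Psi_j=0$ on $U_H$. ∎

Apart from the size of $\mathcal G$, the function class enters only through the following property.

> **(F)** In every quiet sweep and at every stage $h$, at most $n/(4H)$ members of $G_{h+1}$ fail.

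**Lemma 5.2.** *If (4) holds and (F) holds for all $m$ and $n$, then $m,n,T$ can be chosen so that the planner is $\delta$-sound, with query cost polynomial in $1/\gamma$, $1/\alpha$ and $\log|\mathcal G|$.*

*Proof.* Set
$$T=\big\lceil(2/\lambda+2)(1+2\alpha^{-1}H\log|\mathcal G|)\big\rceil.$$
Choose $m\ge2$, and then an even $n$, minimal such that
$$4(Am)^He^{-m\gamma^2/72}\le\varepsilon,\qquad 4(T+1)(Am)^He^{-\alpha n/12}\le\varepsilon.$$
Since $A,H\le1/\gamma$, these numbers are polynomial in the stated quantities. One call to Value uses at most $(T+1)HnAm$ queries.

Let $f^\circ\in\mathcal G^H$ be within $\gamma/4$ of $v^\star$ at every stage. The tree has at most $2(Am)^H$ pairs of an internal node and an action. By Hoeffding's inequality, with probability at least $1-\varepsilon$, the number $\hat r_a+\hat P_av^\star$ is within $\gamma/2$ of $q^\star$ at all these pairs. On this event no node refutes $f^\circ$.

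Now condition on the tree and on the history before a sweep. Suppose that a node refutes less than an $\alpha/2$ fraction of one of the two chosen buckets. By Chernoff's bound, it refutes more than $\alpha n/2$ of the samples from that bucket with probability at most $e^{-\alpha n/12}$. With probability at least $1-\varepsilon$, this happens for no node of the tree, in either bucket, in any sweep.

Next, no sweep made by Value is quiet. Otherwise (F) gives $|G_0|\ge3n/4$, so $G_0$ contains an index $j$ drawn from the highest bucket. At the root, $f^j$ exceeds all $n/2$ samples from the lowest bucket by more than $2\lambda$. Thus $\Psi_j(\text{root})>\sqrt2\lambda$, contradicting Lemma 5.1.

So in each sweep, some expanded node refutes more than $\alpha n/2$ samples from one bucket. On the two good events, this removes at least an $\alpha/2$ fraction of that bucket. There are at most $2/\lambda+2$ buckets, so at most $T$ sweeps occur. Value therefore returns in step 2, with $f^\circ\in V$, and its error is at most $3\lambda+\gamma/4\le10H\varepsilon$. Off the good events its error is at most $2$. Its expected absolute error is thus at most $14H\varepsilon$.

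Since $|R+v^\star(S')|\le3$, the planner's estimate of each $q^\star(s,a)$ has expected absolute error at most $17H\varepsilon$. The returned action loses at most $34AH\varepsilon$ in expectation. Soundness follows from (1) and (4). ∎

### 5.4 Regular classes have few failures

**Lemma 5.3.** *Let $J$ be finite, and suppose each $j\in J$ belongs to a set $B_j$ with $|B_j|\le b$. Then there is $I\subseteq J$ with $|I|\ge|J|/(2b)$ such that $l\notin B_j$ for all distinct $j,l\in I$.*

*Proof.* Join distinct $j,l\in J$ if $l\in B_j$ or $j\in B_l$. This graph has average degree at most $2(b-1)$. Turán's theorem gives an independent set of size at least $|J|/(2b-1)$. ∎

The next lemma passes from "most functions are close at each point" to "many functions are close at all points".

**Lemma 5.4.** *Let $E\ge1$ be an integer with $\dim_E(\mathcal F,\tau)\le E$. Take finite lists of functions $(g_j)_{j\in J}$ in $\mathcal F$, points $(x_i)$ and numbers $(c_i)$. Suppose that for each $i$, at most $|J|/(12E)$ indices $j$ satisfy $|g_j(x_i)-c_i|>\tau$. Then at least half of the indices $j$ satisfy*
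$$\max_i|g_j(x_i)-c_i|\le3\sqrt E\,\tau.$$

*Proof.* Suppose that more than half violate this bound, and choose a witness $i(j)$ for each. Apply Lemma 5.3 to them, with
$$B_j=\{l:|g_l(x_{i(j)})-c_{i(j)}|>\tau\}.$$
This gives at least $3E\ge E+2$ indices, which we rename $0,1,\dots,E+1$.

For distinct $j,l\ge1$, we have
$$|(g_j-g_0)(x_{i(l)})|\le2\tau,\qquad |(g_j-g_0)(x_{i(j)})|>2\sqrt E\,\tau.$$
So $x_{i(1)},\dots,x_{i(E+1)}$ is an eluder sequence with $\varepsilon'=2\sqrt E\,\tau$, a contradiction. ∎

For a $(D,\beta)$-regular class, set
$$\gamma=\varepsilon^2,\quad \alpha=\varepsilon^2/4,\quad E=\lceil D\log(e/\varepsilon)\rceil,\quad Q=756(EH)^{3/2},\quad N=(2D+1)^A+1.$$

**Lemma 5.5.** *Property (F) holds if*
$$\beta\varepsilon N(5Q)^{A+1}\le1.\tag{5}$$

*Proof.* Suppose that in a quiet sweep, a set $J\subseteq G_{h+1}$ of more than $n/(4H)$ indices fails at stage $h$. Note that (5) implies $\alpha\le1/(96EHN)$. Nodes labelled $\bot$ may be ignored when we apply Lemma 5.4 or local linearity, since all hypotheses vanish there.

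*Step 1: agreement at stage $h+1$.* Let $\bar f$ be the average of the $f^j$ over $j\in J$. For $u\in U_{h+1}$, Lemma 5.1 gives
$$\frac1{|J|}\sum_{j\in J}\big(f^j(u)-\bar f(u)\big)^2=\frac1{|J|^2}\sum_{j,l\in J}\big(f^j(u)-f^l(u)\big)_+^2\le\frac{n\lambda^2}{|J|}\le4H\lambda^2.$$
By Chebyshev's inequality, Lemma 5.4 applies with $\tau=7\sqrt{EH}\,\lambda$. We obtain $J'\subseteq J$ with $|J'|\ge n/(8H)$ such that
$$|f^j(u)-\bar f(u)|\le\lambda':=21E\sqrt H\,\lambda\qquad(j\in J',\ u\in U_{h+1}).$$

*Step 2: agreement at stage $h$.* For a node $u$ expanded at stage $h$, put $c(u)=\max_a(\hat r_a(u)+\hat P_a\bar f(u))$. If $j\in J'$ and $u$ does not refute $f^j$, then
$$|f^j(u)-c(u)|\le\lambda'+\gamma\le2\lambda'.$$
Each such node refutes at most $\alpha n\le|J'|/(12E)$ indices. Lemma 5.4 gives $J''\subseteq J'$ with $|J''|\ge n/(16H)$ whose members are within $6\sqrt E\,\lambda'=Q\varepsilon/2$ of $c$ on all these nodes. The hypotheses in $J''$ thus differ pairwise by at most $Q\varepsilon$, both on these nodes and on $U_{h+1}$.

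*Step 3: linearization.* A failing index is refuted by its own node. Apply Lemma 5.3 to $J''$, with $B_j$ the set of indices refuted by $u_{h,j}$. This gives at least $1/(32H\alpha)\ge N$ indices. Rename $N$ of them $1,\dots,N$, and write $\Delta_a(i,j)=\Delta^{f^j}_a(u_{h,i})$. Then:

- $\Delta_a(i,i)<-\varepsilon$ for every $a$;
- if $i\ne j$, then $|\Delta_a(i,j)|\le\gamma$ for some $a$;
- $|\Delta_a(i,j)-\Delta_a(i,i)|\le2Q\varepsilon$ for every $a$.

Apply local linearity to the values of these hypotheses on the expanded nodes of stage $h$, and separately on $U_{h+1}$. Averaging over children increases neither the rank nor the entrywise error, and the reward term has rank at most one. So each matrix $\Delta_a$ is entrywise within
$$\eta=2\beta Q^2\varepsilon^2$$
of a matrix $L_a$ of rank at most $2D+1$. By (5), $\eta\le\varepsilon/2$.

*Step 4: the product over actions.* We have $|L_a(i,i)|\ge\varepsilon/2$, so we may define
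$$W_{ij}=\prod_{a=1}^A\frac{L_a(i,j)}{L_a(i,i)}.$$
This is an entrywise product of $A$ matrices of rank at most $2D+1$. Its rank is therefore at most $(2D+1)^A<N$.

The diagonal entries of $W$ equal $1$. For $i\neq j$, one factor has absolute value at most $2(\gamma+\eta)/\varepsilon\le6\beta Q^2\varepsilon$. Every factor has absolute value at most
$$1+\frac{2Q\varepsilon+2\eta}{\varepsilon/2}\le5Q.$$
Hence $|W_{ij}|\le\beta\varepsilon(5Q)^{A+1}\le1/N$. So $W$ is strictly diagonally dominant and has rank $N$, a contradiction. ∎

### 5.5 The three settings

*Proof of Theorem 1.3.* For an absolute constant $C$,
$$N(5Q)^{A+1}\le(2DH)^{CA}\log^{3A}(e/\varepsilon),\qquad \log^{3A}(e/\varepsilon)\le(6A)^{3A}\sqrt{e/\varepsilon}.$$
Thus (4) and (5) hold for $\varepsilon=(\delta/\beta)^2(2ADH)^{-C'A}$, with $C'$ a large absolute constant. By Lemmas 5.2 and 5.5, the planner is $\delta$-sound for $\mathcal M^{v^\star}$ with query cost $\varepsilon^{-O(1)}$.

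For $\mathcal M^{q^\star}\cap\mathcal M^{\rm Pdet}$, we use the delayed-action reduction of Weisz et al. (2022). Form an MDP whose states are the pairs $(s,a)$. Taking action $a'$ at $(s,a)$ gives the original reward of $(s,a)$ and leads to $(s',a')$, where $s'$ is the deterministic successor. If $s'=\bot$, it leads to $\bot$. By backward induction, the optimal value of the new state $(s,a)$ is $q^\star(s,a)$. The new MDP belongs to $\mathcal M^{v^\star}$, and each of its queries costs one original query. Running Value at each $(s,a)$ and choosing the best action completes the proof of (a).

For (b), a hypothesis is a pair $(f,g)\in\mathcal G^H\times\mathcal G^H$, where $g$ is evaluated on state-action features. We make three changes to the definitions:

1. Initially, $V$ contains only the pairs with $|f(s)-\max_ag(s,a)|\le\gamma/2$ at every state. Under global access this needs no queries.
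2. We set $\Delta_a^{f,g}(u)=\hat r_a(u)+\hat P_af(u)-g(u,a)$. The node $u$ refutes $(f,g)$ if $|\Delta_a^{f,g}(u)|>\gamma$ for some $a$.
3. Let $a_{h,j}$ maximize $g^j(u_{h,j},\cdot)$. The index $j$ fails at stage $h$ if its error at $(u_{h,j},a_{h,j})$ is below $-\varepsilon$.

A pair within $\gamma/4$ of $(v^\star,q^\star)$ belongs to $V$, and it is never refuted on the first good event of Lemma 5.2.

In the proof of Lemma 5.1, take $a=a_{h,j}$. The first two inequalities each lose $\gamma/2$. The conclusion is unchanged, since $\varepsilon+2\gamma+2\sqrt\alpha\le3\varepsilon$.

In the proof of Lemma 5.5, keep only the action $a_{h,j}$ at $u_{h,j}$, and use the values $g^l(u_{h,j},a_{h,j})$ in place of $f^l(u_{h,j})$. That proof then applies with a single factor in $W$, so (5) is needed only with $A=1$.

We may therefore take $\varepsilon=(2ADH\beta/\delta)^{-C'}$. Lemma 5.2, with $2H\log|\mathcal G|$ in place of $H\log|\mathcal G|$, gives (b). ∎

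*Proof of Corollary 1.4.* If $\sigma$ has no kink, neither does its reflection, and Lemma 3.1 and Theorem 1.3 apply. Otherwise, $\sigma$ or its reflection has a convex kink. Theorem 1.1(b) then excludes every polynomial bound, and duplicating an action extends this to $A>2$. All kinks of a convex link are convex, and an odd link equals its reflection. ∎

## 6 Kernels (the proof of Theorem 1.5)

### 6.1 Upper bound

We use the planner of Section 5.2 with
$$\varepsilon=\frac{\delta}{34AH^2},\quad \eta=\frac{\varepsilon^A}{8A\,5^A},\quad N=2\big(2D_\Phi(\eta)+1\big)^A,\quad \gamma=\frac{\varepsilon^A}{4^AN},\quad \alpha=\frac{\varepsilon^2}4\wedge\frac1{8HN}.$$
Projecting $\theta$ onto a subspace within $\gamma/8$ of $\Phi$, and covering the unit ball of that subspace, gives
$$\log|\mathcal G|\le D_\Phi(\gamma/8)\log(24/\gamma).$$
The claimed cost follows from Lemma 5.2 once we verify (F).

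Suppose that more than $n/(4H)$ indices fail at stage $h$ of a quiet sweep. By Lemma 5.3, there are $N$ of them, renamed $1,\dots,N$, such that $u_i=u_{h,i}$ does not refute $f^j$ for $j\ne i$.

Set $\varphi(\bot)=0$. Let $\theta^j_h$ be the parameter of $f^j_h$, with $\theta^j_H=0$. Then $\Delta_a^{f^j}(u_i)=\langle z_{ia},\vartheta_j\rangle$, where
$$z_{ia}=\big(\hat r_a(u_i),\ \hat P_a\varphi(u_i),\ -\varphi(u_i)\big),\qquad \vartheta_j=(1,\theta^j_{h+1},\theta^j_h).$$
These vectors satisfy $\|z_{ia}\|\le\sqrt6$ and $\|\vartheta_j\|\le\sqrt3$. Define
$$Z_i=\frac{\bigotimes_az_{ia}}{\prod_a\langle z_{ia},\vartheta_i\rangle},\qquad W_{ij}=\langle Z_i,\vartheta_j^{\otimes A}\rangle.$$
The denominator has absolute value at least $\varepsilon^A$, and $W_{ii}=1$. For $i\ne j$, we have $|W_{ij}|\le4^{A-1}\gamma/\varepsilon^A=1/(4N)$. So all singular values of $W$ are at least $3/4$. Its nuclear-norm distance from any matrix of rank at most $N/2$ is therefore at least $3N/8$.

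On the other hand, all the $z_{ia}$ lie within $\sqrt2\,\eta$ of one subspace of dimension $2D_\Phi(\eta)+1$. Let $\Pi$ project onto the $A$-th tensor power of that subspace, which has dimension $N/2$. Projecting one factor at a time gives
$$\|Z_i-\Pi Z_i\|\,\|\vartheta_j^{\otimes A}\|\le A\eta\,18^{A/2}\varepsilon^{-A}\le\tfrac18.$$
An $N\times N$ matrix $(\langle x_i,y_j\rangle)$ has nuclear norm at most $N\max_i\|x_i\|\max_j\|y_j\|$. So $W$ is within nuclear norm $N/8$ of the matrix $(\langle\Pi Z_i,\vartheta_j^{\otimes A}\rangle)$, whose rank is at most $N/2$. This contradiction proves (F).

### 6.2 Lower bound

It suffices to take $A=2$. Let $N\ge2$ be the largest power of two not exceeding $\min\{D_\Phi(16\delta),2^{H-1}\}$.

Choose $x_1,\dots,x_N\in\Phi$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. This supremum is positive, since $\Phi$ lies in no subspace of dimension $N-1$. For each $i$, some point of $\Phi$ is farther than $16\delta$ from the span of $\{x_l:l\ne i\}$. Replacing $x_i$ by that point can at most double the volume, so $x_i$ is farther than $8\delta$ from this span. Hence there are $\theta_i$ with
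$$\|\theta_i\|\le1,\qquad \langle x_l,\theta_i\rangle=8\delta\,\mathbb I\{l=i\}.$$

Take a deterministic binary tree with $N$ leaves, and give the $i$-th node of each level the feature $x_i$. In $M_w$, both actions at leaf $w$ give reward $8\delta$, and all other rewards are zero. The optimal value is $8\delta$ on the path to $w$ and zero elsewhere. At each stage it is therefore realized by one of the $\theta_i$.

Let $w$ be uniform, and let $\bar M$ have zero rewards. Lemma 4.1, with $\Gamma=8\delta$ and $\zeta=1/N$, gives query cost at least $N/32$, as claimed.

Finally, suppose the query complexity is polynomial in $H$ and $1/\delta$. Take $H$ to be a large enough multiple of $\log(2/\delta)$ that $2^{H-1}/64$ exceeds this polynomial. The lower bound then forces $D_\Phi(16\delta)$ to be polynomially bounded in $1/\delta$. ∎
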